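# Stability Thresholds of Covariance-Averaging Diffusion Filters over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion Kalman filter can fuse neighboring nodes by applying the same convex combination to their estimates and to their covariances. This paper determines how reliable the links must be for this rule to follow an unstable target. The models are linear and time invariant with an invertible state matrix, the fading coefficients are known, and the channels are i.i.d. in time. Let $\pi$ be the probability that, in one step, some single type of measurement reaches every node. On any connected network with Metropolis-type weights, the mean-square error is bounded for all nondegenerately observable targets of spectral radius below $\Lambda>1$ if and only if $\Lambda^2(1-\pi)\le1$. Hence, if the nodes carry different sensors and none is adjacent to all others, there are targets of large dimension, with spectral radius arbitrarily close to one, that each node can track alone but the network loses exponentially fast. For a common measurement matrix and complete averaging, we also find, for each target, the exact growth rate and boundedness condition of every positive moment of the computed covariance.

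**Index Terms:** distributed state estimation, diffusion Kalman filtering, channel fading, critical probability, stochastic stability.

## I. Introduction

Sensor networks track a target by combining local filtering with communication between neighbors. In a diffusion filter, each node processes the measurements it has received and then averages its estimate with those of its neighbors [2]. Wireless links fade and drop packets, so the nodes being averaged have usually seen different data.

There are several ways to treat the covariances in this step. Averaging their inverses gives stability under collective observability on reliable connected networks [3]. Swapping whole filters between nodes is studied in [4]. A simpler rule averages the covariances themselves [5], and convex combinations of this kind are related to Markov jump systems [6]. Tang, Liu, Zhang, Zheng and Dong [1] combine the last rule with fading measurements and lossy Metropolis weights, and they trade delivery probability against energy. Their stability bounds do not involve the delivery probabilities. The derivation, however, inverts a node's own information matrix [1, (52)], which requires every sensor to observe the whole state at once.

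For a single filter, packet loss is well understood. Sinopoli *et al.* [7] proved that there is a critical arrival probability. It equals $1-\operatorname{sr}(F)^{-2}$ for nondegenerate unstable systems [8], where $\operatorname{sr}(F)$ is the spectral radius of the state matrix. Degenerate systems are treated in [9], and random measurement matrices in [10]. The deterministic modified Riccati equation of [7] has a different threshold, which for one output is $1-\prod|\lambda_i|^{-2}$, the product running over the unstable eigenvalues [11].

These results do not cover the average of several random Riccati updates. We therefore ask which delivery probabilities covariance averaging needs, and whether it can destabilize nodes that are stable alone. The contributions are as follows.

1. For arbitrary connected networks, different sensors, and losses in both communication steps, Theorem 1 gives the exact worst-case threshold of the **actual** error over nondegenerately observable targets. The threshold does not depend on the diffusion weights or on the fixed number of diffusion rounds. Sufficiency reduces to a single filter as in [8]–[10]; the converse is the new part.
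2. For a common measurement matrix and complete averaging, Theorem 2 gives the growth rate of every positive moment of the **computed** covariance of a given target, and it decides the critical case. It allows any output rank, Jordan blocks and degenerate spectra. Fractional moments of the same form occur as necessary conditions for stabilization over time-varying channels [12], [13], where the sufficient conditions for vector systems are in general stronger. For the present recursion they are exact.
3. When one sensor broadcasts to $N$ nodes with independent losses, Theorem 3 shows that complete averaging maximizes the expected network-average computed covariance among weights with doubly stochastic mean. Its critical probability is nondecreasing in $N$.

Section II describes the model and Section III the filter. Section IV contains the analysis, Section V evaluates examples, and Section VI concludes. We use the following notation.

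| Symbol | Meaning |
|---|---|
| $X\preceq Y$ | $Y-X$ is positive semidefinite |
| $X^{\mathsf T}$, $X^*$, $\Vert X\Vert$ | Transpose, conjugate transpose, spectral norm |
| $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ | Eigenvalues of $X\succ0$ |
| $g_d(X)$ | $\log(\sigma_d(X)/\sigma_{d+1}(X))$, with $g_n=\infty$ |
| $\wedge^dX$ | The $d$th exterior power of $X$ |
| $\mathbf 1$, $u_c$ | The all-ones vector, the $c$th coordinate vector |

## II. Problem Formulation

### A. Communication Graph

The nodes are $1,\dots,N$. At time $k\ge0$, node $i$ gives weight $C_k^{(i,l)}$ to node $l$, where $C_k$ is a random row-stochastic matrix. The main example is the lossy Metropolis rule [1, (32)]. There a delivered packet has weight $1/\max\{N_i,N_l\}$, with $N_i$ the size of the neighborhood of $i$ including $i$, and the remaining weight stays on the diagonal.

### B. System Dynamics

The target obeys
$$x_{k+1}=Fx_k+w_k,\tag{1}$$
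where $F\in\mathbb R^{n\times n}$ is invertible, $x_0\sim\mathcal N(0,P_0)$, $w_k\sim\mathcal N(0,Q)$ and $P_0,Q\succ0$. Write $\Pi_k=\mathbb E\{x_kx_k^{\mathsf T}\}$. There are $J$ types of sensor, with measurement matrices $H_1,\dots,H_J$ normalized to unit noise covariance.

### C. Effects of Channel Fading

After the measurements have been exchanged, node $i$ holds
$$z_k^{ij}=\sqrt{s_k^{ij}}\,H_jx_k+\nu_k^{ij},\qquad j=1,\dots,J.\tag{2}$$
The precision $s_k^{ij}\ge0$ is known to node $i$, and it is zero when nothing of type $j$ arrives. In the linear model of [1] with exact channel knowledge, $J=N$ and $s_k^{ij}=\gamma_k^{ji}(\vartheta_k^j)^2$. Here $\vartheta_k^j>0$ is the fading coefficient, $\gamma_k^{ji}$ indicates delivery from $j$ to $i$, and $\gamma_k^{ii}=1$. Model (2) also allows nodes without a sensor.

The probability of a common reception is
$$\pi=\mathbb P\big(\text{there is a type } j \text{ with } s_k^{ij}>0\text{ for all }i\big).\tag{3}$$

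## III. Diffusion Kalman Filter with Covariance Averaging

The following assumption holds throughout.

**Assumption 1.** The arrays $(s_k^{ij})_{i,j}$ and the matrices $C_k$ form two independent sequences, each i.i.d. in $k$. Let $\mathcal C$ be the $\sigma$-field they generate. Given $\mathcal C$, the state $x_0$, the noises $w_k$ and the arrays $(\nu_k^{ij})_{i,j}$, $k\ge0$, are mutually independent, with $x_0$ and $w_k$ distributed as above. For each $i$, the vector $(\nu_k^{ij})_j$ is standard Gaussian given $\mathcal C$.

Different nodes may have correlated noises, since they may hold the same packet. Put $S_k^i=\sum_js_k^{ij}H_j^{\mathsf T}H_j$ and $U(X,S)=(X^{-1}+S)^{-1}$.

**Algorithm 1.** Start from the predictions $\hat x_0^i=0$ and $P_0^i=P_0$.

*Step 1: Local estimation.*
$$\check P_k^i=U(P_k^i,S_k^i),\qquad \check x_k^i=\hat x_k^i+\check P_k^i\Big(\sum_j\sqrt{s_k^{ij}}H_j^{\mathsf T}z_k^{ij}-S_k^i\hat x_k^i\Big).$$

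*Step 2: Diffusion and prediction.*
$$\hat x_{k+1}^i=F\sum_lC_k^{(i,l)}\check x_k^l,\qquad P_{k+1}^i=F\Big(\sum_lC_k^{(i,l)}\check P_k^l\Big)F^{\mathsf T}+Q.$$

This is the linear recursion analyzed in [1, (30), (31), (35), (40)–(43)]. We call $P_k^i$ the *computed covariance* and $e_k^i=x_k-\hat x_k^i$ the *actual error*.

For $S=M^{\mathsf T}M$, recall the standard formula
$$U(X,S)=\min_K\big\{(I-KM)X(I-KM)^{\mathsf T}+KK^{\mathsf T}\big\},\tag{4}$$
where the minimum is in the order $\preceq$. Thus $U$ is increasing and concave in $X$. It is also decreasing in $S$. Since $SY=0$ implies $MY=0$, (4) gives
$$0\preceq Y\preceq X,\quad SY=0\quad\Longrightarrow\quad U(X,S)\succeq Y.\tag{5}$$

## IV. Performance Analysis

### A. Arbitrary Connected Networks

**Assumption 2.** The matrix $\mathbb EC_k$ is irreducible. For some $c_0>0$, all diagonal entries and all nonzero entries of $C_k$ are at least $c_0$.

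The lossy Metropolis rule satisfies this with $c_0=1/N$ whenever the links of positive delivery probability form a strongly connected graph. A product of any fixed number of independent rounds also satisfies it.

**Lemma 1 (Szemerédi [14]).** For fixed $D$, the largest subset of $\{0,\dots,m-1\}$ with no $D$-term arithmetic progression has $o(m)$ elements.

The computed covariance is in general not the covariance of the error. It is exactly the cross-covariance of the error and the state, which lets us transfer lower bounds.

**Lemma 2.** Let $\Sigma_k^i=\mathbb E\{e_k^ie_k^{i\mathsf T}\mid\mathcal C\}$. Then $\mathbb E\{e_k^ix_k^{\mathsf T}\mid\mathcal C\}=P_k^i$ and
$$P_k^i\,\Pi_k^{-1}P_k^i\preceq\Sigma_k^i\preceq P_k^i.\tag{6}$$

*Proof:* The identity and the upper bound hold at $k=0$. Assume them at time $k$. The local error is
$$\check e_k^i=\check P_k^i(P_k^i)^{-1}e_k^i-\check P_k^i\sum_j\sqrt{s_k^{ij}}H_j^{\mathsf T}\nu_k^{ij}.$$
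Given $\mathcal C$, its cross-covariance with $x_k$ is $\check P_k^i$, and its covariance is at most $\check P_k^i((P_k^i)^{-1}+S_k^i)\check P_k^i=\check P_k^i$. Now $e_{k+1}^i=F\sum_lC_k^{(i,l)}\check e_k^l+w_k$. The identity at time $k+1$ follows by linearity, and the upper bound by convexity of $y\mapsto yy^{\mathsf T}$. The lower bound is the Schur complement inequality for the joint covariance of $(e_k^i,x_k)$. ∎

Call a system *nondegenerately observable* if $(F^\Delta,H_j)$ is observable for every $j$ and every integer $\Delta\ge1$. Let $\mathfrak S(\Lambda)$ be the class of such systems, of all dimensions, with $\operatorname{sr}(F)<\Lambda$.

**Theorem 1.** Fix a network and a channel law satisfying Assumptions 1 and 2, and let $\Lambda>1$.

(i) If $\Lambda^2(1-\pi)\le1$, then $\mathbb E\|P_k^i\|$ and $\mathbb E\|e_k^i\|^2$ are bounded in $k$ for every system in $\mathfrak S(\Lambda)$.

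(ii) If $1<\beta<\Lambda^2(1-\pi)$, there are a system in $\mathfrak S(\Lambda)$ with scalar sensors and a constant $\kappa>0$ such that
$$\mathbb E\operatorname{tr}P_k^i\ \ge\ \mathbb E\|e_k^i\|^2\ \ge\ \kappa\beta^k\qquad\text{for all }i,k.$$

*Proof of (i):* We have $\operatorname{sr}(F)^2(1-\pi)<1$. Call time $k$ good if some type $j$ has $\min_is_k^{ij}\ge\delta$, and let $j_k$ be the first such type. The probability $\pi_\delta$ of a good time tends to $\pi$ as $\delta\downarrow0$. Choose $\delta$, then $y\in(0,1)$, then $\eta>0$ so small that
$$\chi:=y^{-\eta}(1-\pi_\delta+\pi_\delta y)<\operatorname{sr}(F)^{-2}.$$

Let $\bar P_k$ be the prediction covariance of one Kalman filter that uses the measurement matrix $\sqrt\delta H_{j_k}$ at good times and nothing otherwise. By monotonicity and row-stochasticity, $P_k^i\preceq\bar P_k$ for all $i$.

By Markov's inequality, a block of $\tau$ steps has fewer than $\eta\tau$ good times with probability at most $\chi^\tau$. In that case we use $\|\bar P_{k+\tau}\|\le\|F^\tau\|^2\|\bar P_k\|+c_\tau$.

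Otherwise one type $j$ occurs at least $\eta\tau/J$ times. For large $\tau$, Lemma 1 gives an $n$-term progression of such times, say of step $\Delta$. Since $(F^\Delta,H_j)$ is observable, least squares on these measurements gives an estimate of $x_{k+\tau}$ whose error depends only on the noises in the block. There are finitely many progressions and types, so $\|\bar P_{k+\tau}\|\le c_\tau$ after enlarging $c_\tau$. Therefore
$$\mathbb E\|\bar P_{k+\tau}\|\le\chi^\tau\|F^\tau\|^2\,\mathbb E\|\bar P_k\|+c_\tau.$$
The coefficient is below one for large $\tau$, and (6) completes the proof of (i).

*Proof of (ii):* We build a target in which a measured coordinate stays out of view until the network has mixed. A node that missed the measurement then passes its uncertainty to all the others.

*Step 1: Constants.* The product $C_{\ell_0-1}\cdots C_0$ is entrywise positive with probability tending to one as $\ell_0\to\infty$. Indeed, the edges of any path in the graph of $\mathbb EC_k$ almost surely appear in the required order, and positive diagonals allow waiting in between. Choose $\ell_0$ and $0<\lambda<\Lambda$ such that this probability is at least $1/2$ and
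$$(1-\pi)\,2^{-1/\ell_0}\lambda^4/\Lambda^2>\beta.\tag{7}$$
Put $\ell=2\ell_0$ and $b=c_0^{\ell+1}$. Choose an integer $h\ge\ell+3$ with $\lambda b^{-1/(2h)}<\Lambda$, and let $n=Jh$.

*Step 2: The system.* Index coordinates modulo $n$, let $H_j=u_{jh}^{\mathsf T}$, and take any $P_0,Q\succ0$. Let $F=\lambda ZD$, where $Zu_c=u_{c+1}$ and
$$Du_c=\begin{cases}b^{-1/2}u_c,&c\equiv\ell\pmod h,\\ u_{h-1}+\epsilon u_{h-2},&c=h-1,\\ u_c,&\text{otherwise.}\end{cases}$$
The matrix $ZD$ is a weighted cycle with one loop, and its characteristic polynomial is $z^n-\epsilon z^{n-1}-b^{-J/2}$. For small $\epsilon>0$, the roots are simple and $\operatorname{sr}(F)<\Lambda$.

Suppose that $z$ and $\omega z$ are both roots, with $\omega\ne1$ a root of unity. Then
$$\epsilon=z-b^{-J/2}z^{1-n},\qquad(1-\omega)z^n=b^{-J/2}(1-\omega^{1-n}).$$
This happens for only countably many $\epsilon$, which we exclude. Every $F^\Delta$ then has simple eigenvalues and the same eigenvectors as $F$. If coordinate $c$ of an eigenvector vanishes, row $c$ of the eigenvalue equation shows that coordinate $c-1$ vanishes too. Hence no coordinate vanishes, and the Hautus test shows that the system lies in $\mathfrak S(\Lambda)$.

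*Step 3: An event.* Let $m_t^j\in\{0,1\}^N$ indicate the nodes with $s_t^{ij}=0$. Let $\mathcal A_k$ be the event that

- $m_t^j\ne0$ for all $j$ and all $t<k$, and
- the product of the $C_t$ over each block $[r\ell_0,(r+1)\ell_0)\subset[0,k)$, with $r$ an integer, is positive.

By Assumption 1,
$$\mathbb P(\mathcal A_k)\ge\big((1-\pi)2^{-1/\ell_0}\big)^k.\tag{8}$$
Any $\ell+1$ consecutive times in $[0,k)$ contain a full block. On $\mathcal A_k$, the corresponding product is therefore positive, with all entries at least $b$. Thus
$$C_t\cdots C_{t-\ell}\,m_{t-\ell}^j\ge b\mathbf 1,\qquad \ell\le t<k.\tag{9}$$

*Step 4: A diagonal lower bound.* Define vectors $\xi_{t,c}\in\mathbb R^N$ by
$$\xi_{t,jh+r}=C_{t-1}\cdots C_{t-r}\,m_{t-r}^j\quad\text{for }1\le r\le\min\{\ell,t\},$$
and $\xi_{t,c}=\mathbf 1$ for all other $c$. With $\alpha=\sigma_n(P_0)$ and $\mu=\lambda^2(1-\epsilon)^2$, we claim that on $\mathcal A_k$,
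$$P_t^i\succeq\alpha\mu^t\sum_c\xi_{t,c}^i\,u_cu_c^{\mathsf T},\qquad t\le k.\tag{10}$$

This is clear for $t=0$. Assume it for some $t<k$. By (5), the local update preserves the bound after $\xi_{t,jh}=\mathbf 1$ is replaced by $m_t^j$ for each $j$. Diffusion multiplies each of these $n$ vectors by $C_t$. The vector at coordinate $jh+\ell$ is now at least $b\mathbf 1$: this is (9) if $t\ge\ell$, and the vector equals $\mathbf 1$ otherwise. Conjugation by $D$ restores it to at least $\mathbf 1$.

On the coordinates $h-2$ and $h-1$, both vectors equal $\mathbf 1$, and the block of $D$ has least singular value at least $1-\epsilon$. Conjugation therefore costs at most the factor $(1-\epsilon)^2$. Finally, $\lambda Z$ shifts the coordinates and contributes $\lambda^2$. Dropping $Q$ gives (10) at $t+1$.

*Step 5: The actual error.* By (10), $\|P_k^i\|\ge\alpha\mu^k$ on $\mathcal A_k$. Since $\max\{1,\operatorname{sr}(F)\}<\Lambda$, we have $\|\Pi_k\|\le c_1\Lambda^{2k}$. By (6) and (8),
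$$\mathbb E\|e_k^i\|^2\ge\frac{\mathbb E\|P_k^i\|^2}{\|\Pi_k\|}\ge\frac{\alpha^2}{c_1}\left(\frac{(1-\pi)2^{-1/\ell_0}\mu^2}{\Lambda^2}\right)^k.$$
By (7), the base exceeds $\beta$ when $\epsilon$ is small. ∎

**Corollary 1.** Let $J=N$ and $s_k^{ij}=\gamma_k^{ji}(\vartheta_k^j)^2$ as in Section II-C, under Assumptions 1 and 2. Suppose that no node has links to all the others. For every $\Lambda>1$, some system in $\mathfrak S(\Lambda)$ has bounded mean-square error at each node filtering alone, but exponentially growing mean-square error at every node under Algorithm 1. This holds even if the existing links never lose a packet.

*Proof:* The network has $\pi=0$, so (ii) applies. A node alone is a one-node network with $\pi=1$, so (i) applies to it. ∎

### B. A Given Target under Complete Averaging

We now fix the target. Let $J=1$, write $H=H_1$ and $s_k^i=s_k^{i1}$, and let $C_k=\mathbf 1\mathbf 1^{\mathsf T}/N$. These are the Metropolis weights of a complete graph with reliable diffusion. All nodes then share the covariance
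$$P_{k+1}=F\check P_kF^{\mathsf T}+Q,\qquad\check P_k=\frac1N\sum_iU(P_k,s_k^iH^{\mathsf T}H).\tag{11}$$
Let $a_k$ be the fraction of nodes with $s_k^i=0$. No observability or independence between nodes is assumed.

Let $L$ be the number of roots of unity in the multiplicative group generated by the eigenvalues of $F$, and put $A=F^L$. The group $\Gamma$ generated by the eigenvalues of $A$ is then free abelian of finite rank. For a subspace $V\subset\mathbb C^n$, let $r_t(V)=\dim(HF^tV)$. For $p>0$, define
$$\rho_p=\max_{W\ne0,\ AW=W}\left(\big|\det(A|_W)\big|^{2p/\dim W}\prod_{t=0}^{L-1}\mathbb E\,a_0^{\,p\,r_t(W)/\dim W}\right)^{1/L},\tag{12}$$
where $W\subset\mathbb C^n$ and $0^0=1$. The dimension, determinant and ranks take only finitely many values.

We first study a noise-free recursion. For $X\succ0$, let $\Omega$ be the orthogonal projector onto the range of $X^{1/2}H^{\mathsf T}$. For $0\le a\le1$, set
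$$G_a(X)=aX+(1-a)\min_K(I-KH)X(I-KH)^{\mathsf T}=X^{1/2}\big(I-(1-a)\Omega\big)X^{1/2}.\tag{13}$$
Then
$$aX\preceq G_a(X)\preceq X,\qquad HG_a(X)=aHX.\tag{14}$$

For a word $\mathbf a=(a_0,\dots,a_{\tau-1})\in(0,1]^\tau$, let $T_{\mathbf a}$ apply the maps $X\mapsto FG_{a_t}(X)F^{\mathsf T}$ in the order $t=0,\dots,\tau-1$. A *Plücker vector* of a subspace is the wedge product of a basis. Define
$$\Psi(\mathbf a)=\sup_{V\ne0}\Big(\|(\wedge^dF^\tau)v\|^2\prod_{t<\tau}a_t^{r_t(V)}\Big)^{1/d},$$
where $d=\dim V$ and $v$ is a unit Plücker vector of $V$.

**Lemma 3.** For each $\mathbf a\in(0,1]^\tau$ there is $M(\mathbf a)<\infty$ with the following property. If $X\succ0$, $Y=T_{\mathbf a}(X)$ and $g_d(Y)\ge M(\mathbf a)$, then
$$\|\wedge^dY\|^{1/d}\le2\Psi(\mathbf a)\|X\|.$$

*Proof:* Otherwise there are a fixed $d$ and counterexamples $X_m$ with $g_d(T_{\mathbf a}(X_m))\to\infty$. By (14), each step changes each eigenvalue by a bounded factor, so $g_d(X_m)\to\infty$. Put $\kappa_m=\|\wedge^dX_m\|$. Along a subsequence, $\wedge^dX_m/\kappa_m\to vv^{\mathsf T}$, where $v$ is a unit Plücker vector of a real subspace $V$.

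Exterior powers preserve the order on positive semidefinite matrices. By (14), along a further subsequence,
$$\wedge^dG_{a_0}(X_m)/\kappa_m\to\theta\,vv^{\mathsf T},\qquad a_0^d\le\theta\le1.$$

Let $r=r_0(V)$. Choose a $d\times n$ matrix $B$ that is injective on $V$ and whose first $r$ rows lie in the row space of $H$. By (14), the leading $r\times r$ block of $BG_{a_0}(X_m)B^{\mathsf T}$ is $a_0$ times that of $BX_mB^{\mathsf T}$. Its Schur complement is no larger, because Schur complements are monotone. Hence
$$\det\big(BG_{a_0}(X_m)B^{\mathsf T}\big)\le a_0^r\det\big(BX_mB^{\mathsf T}\big).$$
Divide by $\kappa_m$, apply the Cauchy–Binet formula, and use $(\wedge^dB)v\ne0$. This gives $\theta\le a_0^r$.

Conjugation by $F$ replaces $v$ by $(\wedge^dF)v$, a Plücker vector of $FV$. Repeating the argument $\tau$ times gives a subsequence on which $\lim\|\wedge^dT_{\mathbf a}(X_m)\|/\kappa_m\le\Psi(\mathbf a)^d$. Since $\kappa_m\le\|X_m\|^d$, this is a contradiction. ∎

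The next lemma reduces arbitrary subspaces to invariant ones. Its two steps are versions of the Skolem–Mahler–Lech principle and of Borel's fixed-point argument.

**Lemma 4.** Let the $a_t$ be i.i.d. with finitely many values in $(0,1]$, and define $\rho_p$ by (12) for their law. As $\tau\to\infty$ through multiples of $L$,
$$\limsup\big(\mathbb E\,\Psi(a_0,\dots,a_{\tau-1})^p\big)^{1/\tau}\le\rho_p.$$

*Proof:* Let $\tau=mL$ and fix $V$, $d$ and $v$. Put $B=\wedge^dA$, $D=\binom nd$ and $\mathcal K=\operatorname{span}\{B^jv:j\ge0\}$. For $0\le t<L$, let $\bar r_t=\max_{j\ge0}r_{t+jL}(V)$.

Let $\mathcal Z_{t,r}\subset\wedge^d\mathbb C^n$ be the common kernel of all forms $\phi_1\wedge\dots\wedge\phi_d$ with at least $r+1$ factors in the row space of $HF^t$. A $d$-dimensional subspace $V'$ has $r_t(V')\le r$ exactly when its Plücker vector lies in this linear space. Thus $\mathcal K\subset\mathcal Z_{t,\bar r_t}$.

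*Step 1: The ranks are nearly periodic.* Suppose that $r_{t+jL}(V)<\bar r_t$ for $j=j_0,j_0+\Delta,\dots,j_0+(D-1)\Delta$. By the Cayley–Hamilton theorem, $\mathcal Z_{t,\bar r_t-1}$ contains $f(B^\Delta)B^{j_0}v$ for every polynomial $f$.

Since $\Gamma$ is torsion free, the map $z\mapsto z^\Delta$ is injective on the spectrum of $B$, and its derivative does not vanish there. By Hermite interpolation, $B$ and $B^{-1}$ are polynomials in $B^\Delta$. Hence $\mathcal K\subset\mathcal Z_{t,\bar r_t-1}$, which contradicts the definition of $\bar r_t$. By Lemma 1, $r_{t+jL}(V)=\bar r_t$ for all but $o(m)$ indices $j<m$, uniformly in $V$.

*Step 2: An invariant subspace.* Order $\Gamma$ by modulus, breaking ties lexicographically in a free basis. This total order is compatible with multiplication. Decompose each nonzero vector along the generalized eigenspaces of $A$, and call its nonzero component of largest eigenvalue its leading part.

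Gaussian elimination gives a basis of $V$ whose leading parts are independent. Their wedge product $v_1\neq0$ is a generalized eigenvector of $B$, with some eigenvalue $\zeta$. All other terms in the wedge product of the basis belong to strictly smaller eigenvalues. So $v_1$ is a multiple of a spectral component of $v$, and $v_1\in\mathcal K$. Moreover, $v$ lies in the sum of the generalized eigenspaces of modulus at most $|\zeta|$. There are finitely many such sums, so
$$\|B^mv\|\le c\,m^D|\zeta|^m$$
with $c$ independent of $V$.

The vector $\zeta^{-j}B^jv_1$ is a polynomial in $j$. Its leading coefficient lies in $\mathcal K$ and is an eigenvector of $B$ with eigenvalue $\zeta$. Being a nonzero limit of Plücker vectors, it is the Plücker vector of some subspace $W$. Therefore $AW=W$, $\det(A|_W)=\zeta$ and $r_t(W)\le\bar r_t$.

The $a_t$ are bounded away from zero, so the two steps give, uniformly in the word,
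$$\Psi(\mathbf a)\le e^{o(\tau)}\max_{W\neq0,\ AW=W}\Big(|\det(A|_W)|^{2m}\prod_{t<\tau}a_t^{r_t(W)}\Big)^{1/\dim W}.$$
Take $p$th powers and bound the maximum by the sum over its finitely many distinct expressions. Independence and the $L$-periodicity of $r_t(W)$ finish the proof. ∎

Lemma 3 needs a spectral gap. We obtain one by following the cluster of largest eigenvalues, much as one follows the most delayed queues in large-deviation analyses of scheduling [15].

**Lemma 5.** Under the hypotheses of Lemma 4, $X_k=T_{(a_0,\dots,a_{k-1})}(I)$ satisfies $\limsup_k(\mathbb E\|X_k\|^p)^{1/k}\le\rho_p$.

*Proof:* Fix $\beta>\rho_p$ and set $M_0=0$. For $j=1,\dots,n$ in turn, use Lemma 4 to choose $\tau_j$ with
$$(2e^{nM_{j-1}})^p\,\mathbb E\,\Psi(a_0,\dots,a_{\tau_j-1})^p\le\beta^{\tau_j}/n.$$
Then choose $M_j>M_{j-1}$ exceeding $M(\mathbf a)$ for each of the finitely many possible words of length $\tau_j$.

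Let $k\ge\max_j\tau_j$. The matrix $X_k$ has $n-1$ finite gaps, so one of the $n$ intervals $[M_{j-1},M_j)$ contains none of them. Let $d$ be the first index with $g_d(X_k)\ge M_j$. All earlier gaps are below $M_{j-1}$, so Lemma 3 gives
$$\|X_k\|\le e^{nM_{j-1}}\|\wedge^dX_k\|^{1/d}\le2e^{nM_{j-1}}\Psi(a_{k-\tau_j},\dots,a_{k-1})\,\|X_{k-\tau_j}\|.$$
The index $j$ is random, so we bound the $p$th power by the sum over all $j$. Independence yields
$$\mathbb E\|X_k\|^p\le\frac1n\sum_{j=1}^n\beta^{\tau_j}\,\mathbb E\|X_{k-\tau_j}\|^p.$$
By induction, $\mathbb E\|X_k\|^p=O(\beta^k)$. ∎

**Theorem 2.** Under Assumption 1, the recursion (11) satisfies, for every $p>0$,
$$\lim_{k\to\infty}\big(\mathbb E\|P_k\|^p\big)^{1/k}=\max\{1,\rho_p\}.$$
Moreover, $\sup_k\mathbb E\|P_k\|^p<\infty$ if and only if $\rho_p<1$.

*Proof:* *Upper bound.* Fix $\beta>\rho_p$. We treat deep fades as losses by setting
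$$a_k^\delta=\max\big\{\delta,\ N^{-1}\#\{i:s_k^i<\delta\}\big\}.$$
As $\delta\downarrow0$, $a_k^\delta\to a_k$ almost surely, so the value of (12) for $a^\delta$ tends to $\rho_p$. By Lemma 5, there are $\delta\in(0,1)$ and $\tau$ with $\mathbb E\|T_{\mathbf a}(I)\|^p<\beta^\tau$, where $\mathbf a=(a_k^\delta,\dots,a_{k+\tau-1}^\delta)$.

By monotonicity and (4), for every gain $K$,
$$\check P_t\preceq a_t^\delta P_t+(1-a_t^\delta)(I-KH)P_t(I-KH)^{\mathsf T}+\delta^{-1}KK^{\mathsf T}.$$
Along the word $\mathbf a$, use the gains that attain the minima in (13) when $T_{\mathbf a}(I)$ is computed. The composed bound is affine in $P_k$. Its linear part preserves order and maps $I$ to $T_{\mathbf a}(I)$. There are finitely many words, so
$$\|P_{k+\tau}\|\le\|T_{\mathbf a}(I)\|\,\|P_k\|+c$$
for a deterministic $c$. Apply $(x+y)^p\le(1+\eta)x^p+c_\eta y^p$ with small $\eta$. Independence gives $\mathbb E\|P_{k+\tau}\|^p\le\beta^\tau\mathbb E\|P_k\|^p+c'$. This proves the upper bound on the rate, and boundedness when $\rho_p<1$.

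*Lower bound.* We use a volume argument in the spirit of [12], [13]. Let $W$ attain (12), let $d=\dim W$, and let the columns of $B_k$ be an orthonormal basis of $F^kW$. Define
$$\varphi_k(X)=\det(B_k^*X^{-1}B_k)^{-1/d}.$$
This function is increasing and lies between $\sigma_n(X)$ and $\|X\|$. It is superadditive by Minkowski's determinant inequality, because $(B_k^*X^{-1}B_k)^{-1}=\min\{MXM^*:MB_k=I\}$.

With $r=r_k(W)$, we claim that
$$\varphi_k(\check P_k)\ge a_k^{r/d}\varphi_k(P_k).\tag{15}$$
If $r=0$, this follows from $HB_k=0$ and $\check P_k\succeq U(P_k,(\max_is_k^i)H^{\mathsf T}H)$. If $r>0$ and $a_k=0$, it is trivial.

In the remaining case, (5) applied to $G_0(P_k)$ gives $\check P_k\succeq G_{a_k}(P_k)$. With $Y=P_k^{-1/2}B_k$, (13) gives
$$B_k^*G_{a_k}(P_k)^{-1}B_k=Y^*Y+(a_k^{-1}-1)Y^*\Omega Y.$$
The matrix $Y^*\Omega Y\preceq Y^*Y$ has the rank of $HB_k$, which is $r$. The determinant is thus at most $a_k^{-r}\det(Y^*Y)$, proving (15).

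Write $FB_k=B_{k+1}R_k$, $y_k=\varphi_k(P_k)$ and $\alpha=\sigma_n(Q)$. Superadditivity gives
$$y_{k+1}\ge|\det R_k|^{2/d}a_k^{r_k(W)/d}y_k+\alpha.$$
Over one period, the numbers $|\det R_k|$ multiply to $|\det(A|_W)|$. Hence
$$y_{(m+1)L}\ge\Theta_my_{mL}+\alpha,\tag{16}$$
where the $\Theta_m\ge0$ are i.i.d. and $\mathbb E\Theta_m^p=\rho_p^L$. It follows that $\mathbb E\|P_{mL}\|^p\ge y_0^p\rho_p^{mL}$. For $k\ge1$ we also have $\|P_k\|\ge\alpha$, and hence $\|P_{k+1}\|\le c\|P_k\|$. These bounds give the stated limit.

Finally, suppose that the $p$th moments are bounded. Iterate (16) and reverse the order of the i.i.d. factors. By monotone convergence, $\Xi=\alpha(1+\Theta_0+\Theta_0\Theta_1+\cdots)$ has a finite $p$th moment. Also $\Xi=\alpha+\Theta_0\Xi'$, where $\Xi'$ is a copy of $\Xi$ independent of $\Theta_0$. Therefore $\mathbb E\Xi^p>\rho_p^L\,\mathbb E\Xi^p$, which forces $\rho_p<1$. ∎

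By (6), the actual mean-square error is bounded if $\rho_1<1$, and unbounded if $\rho_2>\max\{1,\operatorname{sr}(F)^2\}$.

### C. Dependence on the Network Size

Suppose that one external sensor broadcasts to the $N$ nodes, so that $s_k^i=\gamma_k^i\vartheta_k^2$. The $\gamma_k^i$ are independent Bernoulli variables of mean $q$, independent of $\vartheta_k>0$. Then $Na_k$ is binomial with parameters $N$ and $1-q$. Write $P_k^{[N]}$ for the solution of (11).

**Theorem 3.** In this model, let $(F,H)$ be observable and $\operatorname{sr}(F)>1$. The equation $\rho_1=1$ has a unique root $q=q_N\in(0,1)$, and $q_1\le q_2\le\cdots$. For all weights satisfying Assumption 1 with $\mathbb EC_k$ doubly stochastic,
$$\mathbb EP_k^{[1]}\preceq\frac1N\sum_i\mathbb EP_k^i\preceq\mathbb EP_k^{[N]}.\tag{17}$$
Consequently, the mean computed covariances are bounded on all such $N$-node networks if and only if $q>q_N$.

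The condition on $\mathbb EC_k$ holds for lossy Metropolis weights on an undirected graph with symmetric delivery probabilities.

*Proof:* By observability, each $W$ in (12) has some $r_t(W)>0$. Hence $\rho_1$ decreases continuously and strictly from $\operatorname{sr}(F)^2$ to $0$ as $q$ goes from $0$ to $1$. The exponents $r_t(W)/\dim W$ lie in $[0,1]$, so the corresponding powers are concave. A mean of $N+1$ indicators is the average of its leave-one-out means. Jensen's inequality therefore shows that $\rho_1$, and with it $q_N$, is nondecreasing in $N$.

For the left inequality in (17), apply concavity of $U$ repeatedly. This bounds $P_k^i$ below by a convex combination over node sequences $l_0,\dots,l_{k-1}$, with weights $C_{k-1}^{(i,l_{k-1})}\cdots C_0^{(l_1,l_0)}$. Each term is the covariance of a single filter with precisions $s_0^{l_0},\dots,s_{k-1}^{l_{k-1}}$. It has the law of $P_k^{[1]}$ and is independent of the weights.

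For the right inequality, let $\mathcal F$ be generated by all $(a_t,\vartheta_t)$, and put $Y_k=\mathbb E\{N^{-1}\sum_iP_k^i\mid\mathcal F\}$. Given $\mathcal F$ and the past, each node misses the packet at time $k$ with probability $a_k$. Let $\Phi_k(X)=a_kX+(1-a_k)U(X,\vartheta_k^2H^{\mathsf T}H)$. Since $C_k$ is independent of $\mathcal F$ and of the $\check P_k^i$, and its mean is doubly stochastic,
$$Y_{k+1}=F\,\mathbb E\Big\{\frac1N\sum_i\Phi_k(P_k^i)\,\Big|\,\mathcal F\Big\}F^{\mathsf T}+Q\preceq F\Phi_k(Y_k)F^{\mathsf T}+Q.$$
Monotonicity and induction give $Y_k\preceq P_k^{[N]}$. The last assertion follows from Theorem 2. ∎

## V. Numerical Results

The values below are evaluations of the preceding formulas; no simulation is involved.

### A. A Lossless Ring

Take four nodes on a ring, with no loss and no fading, so that all nonzero Metropolis weights equal $1/3$. Let $n=4$, $Fu_c=\lambda u_{c+1}$ and $H_j=u_j^{\mathsf T}$, with indices modulo 4. Each pair $(F,H_j)$ is observable, so every node is stable alone.

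Node $i$ hears every sensor except $i+2$. By (5) and induction, at time $k$ the node $i\equiv k$ satisfies
$$P_k^i\succeq\sigma_4(P_0)\,(\lambda^2/3)^k\,u_{k+2}u_{k+2}^{\mathsf T}.$$
The computed covariance is thus unbounded for $\lambda>\sqrt3$. By (6), the actual mean-square error is unbounded for $\lambda>3$. Local observability therefore cannot replace full column rank in the bounds of [1].

### B. Critical Delivery Probability

For an observable single-output system with $L=1$ and eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_n|$, (12) becomes
$$\rho_1=\max_{1\le d\le n}|\lambda_1\cdots\lambda_d|^{2/d}\;\mathbb E\,a_0^{1/d}.$$
Table I lists $q_N$ for $F=\operatorname{diag}(1.20,1.19,1.18)$ and $H=(1,1,1)$.

**Table I. Critical probability of the mean computed covariance.**

| $N$ | 1 | 2 | 3 | 5 | $N\to\infty$ |
|---|---|---|---|---|---|
| $q_N$ | 0.306 | 0.438 | 0.507 | 0.572 | 0.648 |

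The endpoints are the known thresholds of the intermittent Kalman filter [8] and of the modified Riccati equation [11]. The network size interpolates between them. At $q=0.5$, the mean computed covariance is bounded for two nodes and unbounded for three.

### C. Energy Issue

Lower transmission power reduces the delivery probability $q$. On a complete graph with a different sensor at each node and independent links, $1-\pi=(1-q^{N-1})^N$. For $N=20$, Theorem 1 requires $q$ to be at least about $0.783$ to cover $\mathfrak S(1.1)$. At $q=0.7$, the guarantee extends only to $\Lambda\approx1.011$. The target simulated in [1] has spectral radius one, so these limits do not conflict with those simulations.

## VI. Conclusion

For linear targets and i.i.d. channels with known coefficients, the worst-case stability of covariance averaging over nondegenerately observable systems is decided by the probability that one type of measurement reaches all nodes. Further diffusion rounds, fixed in number, do not change this threshold. With a common sensor and complete averaging, formula (12) decides the boundedness of every positive moment of the computed covariance for each target. The exact threshold of the actual error for a given target is not determined here, nor is the effect of channel estimation errors.
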